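# Auto-balancing from almost every initial state: a criterion for an unbalanced rotor on isotropic supports and the sharp speed threshold at small damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotor with a nonzero static imbalance turns at constant speed on isotropic linear supports. It carries $N\ge2$ identical loads (balls, rollers or pendulums) that meet viscous resistance and do not obstruct each other. The full nonlinear equations are studied for arbitrary initial conditions.

An explicit sufficient criterion is obtained. It needs no small parameter, does not depend on $N$, and covers one-mass and multi-mass supports. When it holds:

– in every motion, the speeds of all loads tend to the rotor speed;

– if, in addition, the rotor runs in an above-resonance range and the loads can compensate the imbalance, the set of balanced states is stable and attracts almost every motion.

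For the one-mass model the criterion is asymptotically sharp. Let $\varepsilon$ be the relative mass of the loads, and let $b$ and $\beta$ be the damping of the supports and of the loads. Let $\beta\to0$ with $b=O(\beta)$, keeping $N$, the relative imbalance and $n_2=1+\varepsilon/(b\beta)$ fixed. Then the speed above which almost every motion balances tends to $n_2$ times the resonance speed.

**Keywords:** passive auto-balancer, Sommerfeld effect, load jamming, region of attraction, almost global stability.

## 1. Introduction

Ball auto-balancers go back at least to Thearle [1]. Above resonance, their loads can take up positions that cancel the imbalance of a rotor. At the same speed, the same machine may also execute:

– synchronous motions with a residual imbalance;

– motions in which the loads jam near the resonance speed;

– other periodic or chaotic motions.

Local stability of the balanced state therefore does not guarantee that the device will work. One needs to know at which speeds the outcome no longer depends on the starting conditions.

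This paper proves a sufficient condition for that, for an unbalanced rotor on isotropic supports. It also finds the limiting value of the threshold speed in a regime of small damping and light loads. That value is a characteristic speed which arose in [2] in the theory of vibration exciters.

## 2. Literature review and problem statement

Existence and local stability of synchronous motions were studied in [3–5], among many other works. These results give design conditions, but they do not describe motions that start far from the balanced state.

Numerical bifurcation analysis of a two-ball device revealed limit cycles and chaotic motions [6]. In [7], the region of attraction was estimated by sampling the initial positions of two balls. Depending on the parameters, between 0 and 100 % of the samples balanced. Such computations concern particular parameters and a section of the phase space.

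Jamming in an auto-balancer was examined by approximate methods in [8, 9]. These works estimate the border speed above which the loads leave the jam and catch up with the rotor. Passage through resonance with a limited drive was treated by averaging in [10].

For a balanced rotor, the jam modes were found exactly in [11] for many loads and in [2] for one load. Paper [2] identifies the speed $n_2$ at which the lowest jam frequency reaches resonance, and a nearby speed $n_3$ at which this mode disappears. Its computations indicate that, for one load, a single mode attracts all motions above $n_3$. It also stresses the importance of regions of attraction and the need for methods suited to many loads.

Thus, the idea that jamming limits the working range of an auto-balancer is known. However, the disappearance of one mode does not exclude other attractors.

Global results exist for pendulum-like systems. They use frequency-domain estimates and the Bakaev–Guzh procedure, which removes the mean of a periodic nonlinearity [12, 13]. Such methods have been applied to reduced equations for the synchronization of two unbalanced rotors [14]. In an auto-balancer, the nonconservative force depends on all load angles jointly, and the balanced states form a continuum when there are many loads.

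To the author's knowledge, convergence to balance from almost every initial state has not been proved for the full equations with damped supports, even for two loads.

## 3. The aim and objectives of the study

The aim is to determine when an auto-balancer on isotropic supports works from almost every initial state. Three tasks are addressed:

– to obtain a criterion that excludes all persistent nonsynchronous motions;

– to show which synchronous motions then attract almost all initial states;

– to establish the sharpness of the resulting speed threshold at small damping.

## 4. Methods for studying motions with arbitrary initial conditions

Two balance laws are used, for energy and for the total angular momentum of the loads. The response of the supports is estimated by Plancherel's theorem. This follows the idea of the Bakaev–Guzh procedure [13]. The new step is to carry it out in the plane of the total imbalance, where the number of loads plays no role.

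"Almost every" refers to Lebesgue measure on the whole phase space. The center-stable manifold theorem is used in the following form [15, Theorem III.7]. A fixed point of a $C^1$ local diffeomorphism has a neighborhood in which all points whose forward orbits never leave it lie on one $C^1$ disc. The dimension of the disc is the number of eigenvalues of modulus at most one.

Apply this to the time-one map of a smooth flow and take countably many preimages of the disc. It follows that an equilibrium with a positive characteristic root attracts only a set of measure zero.

## 5. Global dynamics of an auto-balancer on isotropic supports

### 5. 1. Model of the system

#### 5. 1. 1. The flat model

The model is that of [2, 11] with a static imbalance added. The total mass is $M_\Sigma$. The supports have stiffness $c_*$ and damping $b_*$, and $\omega_0=\sqrt{c_*/M_\Sigma}$. The rotor speed is $n\omega_0$.

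Each of the $N\ge2$ loads has mass $m$, moves on a circle of radius $l$, and meets viscous resistance with coefficient $\beta_*$. Its inertia factor $\kappa$ is $7/5$ for a ball, $3/2$ for a roller and $1+I_C/(ml^2)$ for a pendulum with central moment of inertia $I_C$. The loads do not obstruct each other.

The imbalance of the rotor is $sNml$ with $s>0$. It can be compensated exactly when $s\le1$.

Measure time in units of $1/\omega_0$ and length in units of $\kappa l$. Introduce the positive parameters

$$b=\frac{b_*}{M_\Sigma\omega_0},\qquad \beta=\frac{\beta_*}{\kappa m\omega_0},\qquad \varepsilon=\frac{Nm}{\kappa M_\Sigma}<1 .$$

Angle brackets denote the mean over the loads, and a bar denotes complex conjugation. The complex displacement $z$ of the rotor and the load angles $\varphi_j$ satisfy

$$\ddot z+b\dot z+z+\varepsilon\frac{d^2}{dt^2}\big(se^{int}+\langle e^{i\varphi}\rangle\big)=0,\qquad
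\ddot\varphi_j+\beta(\dot\varphi_j-n)+\operatorname{Im}(\ddot z e^{-i\varphi_j})=0. \tag{1}$$

#### 5. 1. 2. Equations in rotating axes, and multi-mass supports

Put

$$\alpha_j=\varphi_j-nt,\quad e_j=e^{i\alpha_j},\quad S=\langle e\rangle,\quad \sigma=s+S,\quad D=\frac d{dt}+in .$$

The angles $\alpha_j$ are taken modulo $2\pi$, and $\sigma$ is the total imbalance. Consider the autonomous system

$$\mathbf Z(D)\mathbf q+\varepsilon\mathbf f D^2\sigma=0,\qquad a=\mathbf f^*D^2\mathbf q, \tag{2}$$

$$\ddot\alpha_j+\beta\dot\alpha_j+\operatorname{Im}(a\bar e_j)=0. \tag{3}$$

Here $\mathbf q$ is a finite vector of complex coordinates of an isotropic structure, and $\mathbf Z(p)=\mathbf Ap^2+\mathbf Bp+\mathbf C$. The center of the auto-balancer has displacement $z=e^{int}\mathbf f^*\mathbf q$. The following is assumed throughout.

**(A)** The matrix $\mathbf A$ is Hermitian positive definite, all roots of $\det\mathbf Z$ have negative real parts, and $\mu=\varepsilon\mathbf f^*\mathbf A^{-1}\mathbf f<1$.

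The flat model (1) is the case $\mathbf Z=p^2+bp+1$, $\mathbf f=1$, $\mu=\varepsilon$.

Define

$$v^2=\langle\dot\alpha^2\rangle,\qquad Q=v^2-\mu|\dot S|^2,\qquad \ell=\langle\dot\alpha\rangle-\mu\operatorname{Im}(\dot S\bar S).$$

Since $|\dot S|\le v$, the quadratic form $Q$ in the velocities is positive definite. Hence (2), (3) can be solved for the accelerations.

The quantity $\ell$ is the $Q$-scalar product of $\dot\alpha$ with $(1,\dots,1)$. The latter vector has squared length $1-\mu|S|^2\le1$. Therefore

$$|S|\le1,\qquad |\dot S|\le v,\qquad (1-\mu)v^2\le Q\le v^2,\qquad \ell^2\le Q. \tag{4}$$

Let $\Delta^2=|\sigma|^2+v^2+|\mathbf q|^2+|\dot{\mathbf q}|^2$. The *balanced set* is $\mathcal B=\{\Delta=0\}$. On it, the rotor does not vibrate and the loads rest relative to the rotor.

### 5. 2. Exclusion of nonsynchronous motions

#### 5. 2. 1. Frequency characteristics and the criterion

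The transfer function from imbalance to acceleration is

$$G(\omega)=-\varepsilon\omega^4\mathbf f^*\mathbf Z(i\omega)^{-1}\mathbf f .$$

Assume $G(n)=Ke^{i\gamma}$ with $K>0$. Speeds with $\cos\gamma>0$ are called *above-resonance*. In the flat model these are the speeds $n>1$.

At infinity, $G(\omega)=\mu\omega^2+O(\omega)$. So the rational function

$$H(\omega)=\frac{G(\omega)-G(n)}{\omega-n}-\mu(\omega-n)$$

is bounded on the real axis. Put

$$h=\sup_{\mathbb R}|H|,\qquad d=\max\Big\{0,\ \sup_{\mathbb R}(-\operatorname{Im}H)\Big\},\qquad \eta=\frac{2\sin\gamma}{s},\qquad \Omega=\sqrt{Ks(1+|\eta|)} .$$

The criterion, assumed in Sections 5.2 and 5.3, is

$$\boxed{\ |\eta|<1,\qquad \beta-d>\frac{|\eta|}{1-|\eta|}\,(\beta+h+\Omega).\ } \tag{5}$$

Write $k=|\eta|/(1-|\eta|)$. Inequality (5) forces $k<1$, that is, $|\eta|<1/2$. In these two sections, $C$ and $c$ denote positive constants that depend only on the parameters.

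#### 5. 2. 2. Response of the supports

The function $R(p)=-iH(n-ip)$ is proper and rational, with poles in the left half-plane. It satisfies

$$G(n-ip)=G(n)-\mu p^2+pR(p).$$

Let $r_0$ be the output of the causal filter $R$ with input $\dot S$ and zero initial state. Then

$$a=G(n)\sigma-\mu\ddot S+r,\qquad r=r_0+r_1,\qquad |r_1(t)|\le C\Delta(0)e^{-ct}. \tag{6}$$

To check this on a finite interval, continue $\sigma$ smoothly so that it vanishes for large times, and take the Laplace transform of (2). The transform of $r_1$ is rational, with poles among the roots of $\det\mathbf Z(p+in)$. It is linear in the initial values of $\mathbf q,\dot{\mathbf q},\sigma,\dot\sigma$. Being the transform of an ordinary function, it is strictly proper, which gives the bound.

Let $\|\cdot\|$ be the norm of $L^2(0,t)$. Truncate the input $\dot S$ at time $t$ and apply Plancherel's theorem. Since $\operatorname{Re}R(i\lambda)=\operatorname{Im}H(n+\lambda)$ for real $\lambda$, causality gives

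$$\|r_0\|\le h\|v\|,\qquad \int_0^t\operatorname{Re}(r_0\dot{\bar S})\,dt'\ge-d\|v\|^2. \tag{7}$$

The vector $\mathbf q+\varepsilon\mathbf A^{-1}\mathbf f\sigma$ satisfies a stable linear equation whose input contains only $\sigma$ and $\dot\sigma$. Hence

$$|\mathbf q|+|\dot{\mathbf q}|\le C\Big[\Delta(0)e^{-ct}+|\sigma|+v+\int_0^te^{-c(t-t')}(|\sigma|+v)\,dt'\Big]. \tag{8}$$

#### 5. 2. 3. Decomposition of the nonconservative force

The term $G(n)\sigma$ in (6) has no potential when $\sin\gamma\ne0$. Its nonpotential part will be expressed through the mean torque

$$M(S)=\operatorname{Im}\big(G(n)\sigma\bar S\big).$$

Put $\zeta=Se^{-i\gamma}=x+iy$. Then

$$M=Ks\Big(\frac\eta2|\zeta|^2-y\Big),\qquad |1+i\eta\zeta|^2=1+\frac{2\eta M}{Ks}. \tag{9}$$

Because $|\eta|<1$, the function $\Theta=\arg(1+i\eta\zeta)$ is smooth and single-valued near the disc $|S|\le1$. On this disc,

$$|\nabla M|=Ks|1+i\eta\zeta|\le\Omega^2,\qquad |\nabla\Theta|=\frac{|\eta|}{|1+i\eta\zeta|}\le k. \tag{10}$$

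The map $\zeta\mapsto1+i\eta\zeta$ multiplies areas by $\eta^2$. In polar coordinates this reads

$$\tfrac12\,\mathrm d|1+i\eta\zeta|^2\wedge\mathrm d\Theta=\eta^2\,\mathrm dx\wedge\mathrm dy .$$

With (9) it gives $\mathrm dM\wedge\mathrm d\Theta=2K\sin\gamma\,\mathrm dx\wedge\mathrm dy$. For $\eta=0$ this identity is trivial.

On the other hand, $\operatorname{Re}(G(n)\sigma\,\mathrm d\bar S)$ differs from $K\sin\gamma\,(x\,\mathrm dy-y\,\mathrm dx)$ by an exact form. It therefore has the same exterior derivative as $M\,\mathrm d\Theta$. Consequently, there is a smooth function $U$ on the disc such that

$$\operatorname{Re}\big(G(n)\sigma\,\mathrm d\bar S\big)=\mathrm dU+M\,\mathrm d\Theta. \tag{11}$$

#### 5. 2. 4. The main estimate

Multiply (3) by $\dot\alpha_j$ and average over the loads. The last term becomes $\operatorname{Re}(a\dot{\bar S})$, so (6) and (11) give

$$\frac d{dt}\Big(\frac Q2+U\Big)=-\beta v^2-\operatorname{Re}(r\dot{\bar S})-M\dot\Theta. \tag{12}$$

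Averaging (3) itself gives

$$\dot\ell=-M-\beta\langle\dot\alpha\rangle-\operatorname{Im}(r\bar S). \tag{13}$$

Introduce

$$P=\beta+h+\Omega,\qquad \tau=\frac k{P+\Omega},\qquad V=\frac Q2+U+\tau M\ell,$$

and write $X=\|v\|$, $Y=\|M\|$. Compute $\dot V$ from (12), (13) and integrate. By (4), (7) and (10),

$$V(t)-V(0)\le-(\beta-d-\tau\Omega^2)X^2+\big(k+\tau(\beta+h)\big)XY-\tau Y^2+\|r_1\|(X+\tau Y).$$

The choice of $\tau$ gives $k+\tau(\beta+h)=2\tau P$ and $\tau(P^2+\Omega^2)\le kP$. Put $\delta_0=\beta-d-kP$, which is positive by (5). The right-hand side is then at most

$$-\delta_0X^2-\tau(Y-PX)^2+\|r_1\|\big[(1+\tau P)X+\tau(Y-PX)\big].$$

Young's inequality and (6) now yield

$$V(t)+\frac{\delta_0}2\int_0^tv^2\,dt'\le V(0)+C\Delta(0)^2. \tag{14}$$

The functions $U$ and $M$ are bounded and $\ell^2\le Q$, so $V\ge Q/4-C$. Thus $v$ is bounded, and by (8) the whole motion is bounded. It therefore exists for all $t\ge0$.

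By (14), $v^2$ is integrable on $(0,\infty)$. Its derivative is bounded, so $v\to0$.

### 5. 3. Selection of the limiting motion

#### 5. 3. 1. Stationary motions

The limit set of a motion is compact, connected and invariant, and $v=0$ on it. Along an orbit in this set, $\sigma$ is constant. Then $\mathbf q$ solves a stable linear equation with constant input and is bounded on the whole time axis, so it is constant too. Thus the limit set consists of equilibria of (2), (3).

At an equilibrium, $a=G(n)\sigma$. If $\sigma=0$, the equilibrium belongs to $\mathcal B$.

Otherwise write $a=K|\sigma|w$ with $|w|=1$. Equation (3) gives $e_j=u_jw$ with $u_j=\pm1$. With $\theta=\langle u\rangle$, the relation $s=\sigma-S$ gives

$$s=(|\sigma|e^{-i\gamma}-\theta)w,\qquad |\sigma|^2-2\theta|\sigma|\cos\gamma+\theta^2=s^2. \tag{15}$$

Each choice of signs allows at most two values of $|\sigma|$. Each value determines $w$, because $s>0$. Hence the unbalanced equilibria are finite in number. By connectedness, every motion tends either to $\mathcal B$ or to one of them.

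#### 5. 3. 2. Instability of unbalanced stationary motions

Let $\cos\gamma>0$. Perturb the angles at an unbalanced equilibrium by $u_j\xi_je^{pt}$, with real $\xi_j$ and real $p>0$.

The perturbation of $\sigma$ is $iw\langle\xi\rangle e^{pt}$. Since $\mathbf Z(p+in)$ is invertible, (2) determines the perturbation of $\mathbf q$. The perturbation of $a$ is $G(n-ip)$ times that of $\sigma$. The linearization of (3) becomes

$$(\Lambda-u_jK|\sigma|)\xi_j+g\langle\xi\rangle=0,\qquad \Lambda=p^2+\beta p,\quad g=\operatorname{Re}G(n-ip). \tag{16}$$

There are three cases.

*At least two signs are positive.* Give two such loads opposite values of $\xi_j$, and give the others zero. Then (16) holds at the positive root of $\Lambda=K|\sigma|$.

*Exactly one sign is positive.* Then $\theta=2/N-1\le0$. Give this load one value of $\xi_j$ and all the others a second value. The resulting system of two equations has determinant

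$$\Lambda^2-K^2|\sigma|^2+g\,(\Lambda+K|\sigma|\theta).$$

At $p=0$ it equals $-K^2|\sigma|(|\sigma|-\theta\cos\gamma)<0$. As $p\to\infty$ it is asymptotic to $(1-\mu)p^4$. So it has a positive root.

*All signs are negative.* Then (15) reads $s^2=1+2|\sigma|\cos\gamma+|\sigma|^2$. This is impossible for $s\le1$. For $s>1$ it defines exactly one equilibrium.

By Section 4, the equilibria of the first two kinds together attract a set of measure zero.

#### 5. 3. 3. Stability of the balanced set and rate of convergence

Let $\cos\gamma>0$ and $s\le1$. From $|\eta|<1/2$ we have $|\sin\gamma|<1/4$, so $\cos\gamma-2|\sin\gamma|>0.46$.

Normalize $U$ to vanish at $\sigma=0$. At this point $M=0$, and (9), (10) give $|\nabla M|=Ks$ and $|\nabla\Theta|=|\eta|$. Integrating (11) along a segment gives, for small $|\sigma|$,

$$U\ge\frac K2\big(\cos\gamma-2|\sin\gamma|-o(1)\big)|\sigma|^2\ge\frac K5|\sigma|^2,\qquad U\le C|\sigma|^2 .$$

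Also $\tau\le1/(2\Omega)$, so $\tau|M\ell|\le(\tfrac12+o(1))\sqrt{KQ}\,|\sigma|$. The form $x^2/2-xy/2+y^2/5$ is positive definite. Hence, for small $|\sigma|$,

$$c(v^2+|\sigma|^2)\le V\le C(v^2+|\sigma|^2).$$

If $\Delta(0)$ is small, then (14) and continuity keep $|\sigma|$ small for all time. Together with (8), this gives

$$\Delta(t)\le C\Delta(0),\qquad \|v\|\le C\Delta(0)\qquad\text{for all }t\ge0. \tag{17}$$

Thus $\mathcal B$ is Lyapunov stable.

Now suppose also that $s\ne|1-2j/N|$ for $j=0,\dots,N$. Then no balanced configuration has all its loads on one diameter. By compactness, the torques $F_j=\operatorname{Im}(G(n)\sigma\bar e_j)$ satisfy $\langle F^2\rangle\ge c|\sigma|^2$ near $\mathcal B$.

Put $\ell_j=\dot\alpha_j-\mu\operatorname{Im}(\dot S\bar e_j)$. Near $\mathcal B$, equations (3) and (6) give

$$F_j=-\dot\ell_j+O(v+|r|),\qquad \ell_j=O(v),\qquad \dot F_j=O(v).$$

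Multiply the first relation by $F_j$ and integrate by parts. By (6), (7) and (17),

$$\|F_j\|^2\le C\Delta(0)^2+C\Delta(0)\|F_j\|.$$

Hence $\|\sigma\|\le C\Delta(0)$, and (8) gives $\|\Delta\|\le C\Delta(0)$.

Applying (17) from any earlier time $t'$ gives $\Delta(t)\le C\Delta(t')$. Squaring and integrating over $t'$ gives $t\Delta(t)^2\le C\Delta(0)^2$. So $\Delta$ halves within a fixed time and decays exponentially. In particular, each $\dot\alpha_j$ is integrable.

Sections 5.2 and 5.3 prove the following.

**Theorem 1.** *Consider system (2), (3) with $N\ge2$ and $s>0$. Suppose that (A) holds, $G(n)\ne0$, and criterion (5) is satisfied.*

1. *Every motion is bounded and tends either to $\mathcal B$ or to one of finitely many unbalanced equilibria. In particular, $\dot\varphi_j\to n$ for every load.*
2. *If $\cos\gamma>0$ and $s\le1$, then $\mathcal B$ is Lyapunov stable and attracts almost every motion. If also $s\ne|1-2j/N|$ for $j=0,\dots,N$, these motions converge exponentially, and each load tends to a fixed position on the rotor.*
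3. *If $\cos\gamma>0$ and $s>1$, almost every motion tends to one and the same equilibrium. In it, the loads are combined and $|\sigma|=\sqrt{s^2-\sin^2\gamma}-\cos\gamma$.*

### 5. 4. The criterion for the flat model in closed form

Consider (1) with $0<b<2$ and $n>1$. Put

$$n_2=1+\frac{\varepsilon}{b\beta},\qquad \omega_d=\sqrt{1-b^2/4},\qquad \omega_\pm=\pm\omega_d+\frac{ib}2 .$$

Here $n_2$ is the second characteristic speed of [2], computed with the total mass of the loads. Note that $|\omega_\pm|=1$.

Now $G(\omega)=\varepsilon\omega^4/(\omega^2-ib\omega-1)$. Therefore

$$\cos\gamma>0,\qquad 0<\eta\le\frac{2bn}{s(n^2-1)},\qquad K\le\frac{\varepsilon n^4}{n^2-1}. \tag{18}$$

Expansion in partial fractions gives

$$H(\omega)=\varepsilon(2n+ib)-\frac{\varepsilon}{2\omega_d}\sum_\pm\frac{\pm\omega_\pm^4}{(\omega-\omega_\pm)(n-\omega_\pm)} .$$

For real $\omega$, both distances $|\omega-\omega_\pm|$ are at least $b/2$, and one of them is at least 1. Also $|n-\omega_\pm|\ge n-1$. The second term of $H$ thus has modulus at most

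$$J=\frac{\varepsilon(2/b+1)}{2\omega_d(n-1)}=\beta\,\frac{n_2-1}{n-1}\sqrt{\frac{2+b}{2-b}} .$$

Hence $d\le J$ and $h\le J+\varepsilon(2n+b)$. Criterion (5) therefore follows from

$$J+\eta\big(2\beta+\varepsilon(2n+b)+\Omega\big)<\beta. \tag{19}$$

Define

$$\Phi(n)=\frac{n_2-1}{n-1}\sqrt{\frac{2+b}{2-b}}+\frac{2bn}{s(n^2-1)}\left[2+\frac{\varepsilon(2n+b)}{\beta}+\frac{5n^2}{4\beta}\sqrt{\frac{\varepsilon s}{n^2-1}}\right]. \tag{20}$$

If $\Phi(n)<1$, then $\eta<1/2$ by (18). So $\Omega\le\frac54\sqrt{Ks}$, and (18) gives (19).

The functions $n/(n^2-1)$, $n^2/(n^2-1)$ and $n^3/(n^2-1)^{3/2}$ decrease for $n>1$. Thus $\Phi$ decreases in $n$. It also decreases in $s$. Taking its limit as $n\to\infty$ completes the proof of the next statement.

**Theorem 2.** *In model (1), let $N\ge2$, $0<s\le1$ and $0<b<2$. Suppose that $n_0>1$ and $\Phi(n_0)<1$. Then at every speed $n\ge n_0$ the balanced set is Lyapunov stable and attracts almost every motion. Such an $n_0$ exists whenever*

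$$\frac{4\varepsilon b}{s\beta}+\frac{5b}{2\beta}\sqrt{\frac\varepsilon s}<1 .$$

### 5. 5. Sharpness of the threshold at small damping

Let the *guaranteed balancing speed* $n_g$ be the infimum of those $n_0\ge1$ for which almost every motion of (1) tends to $\mathcal B$ at every speed $n>n_0$.

Fix $N\ge2$, $s\in(0,1]$, $n_2>1$ and $L>0$, and write $\Gamma=n_2-1$. Consider the limit

$$\beta\to0,\qquad 0<b\le L\beta,\qquad \varepsilon=\Gamma b\beta. \tag{21}$$

For fixed $n>n_2$, formula (20) gives $\Phi(n)\to(n_2-1)/(n-1)<1$. Hence $\limsup n_g\le n_2$.

For the opposite inequality, fix $n\in(1,n_2)$. An open set of permanently jammed motions will be constructed. The exact jam modes of [2, 11] are not available here, because $s>0$. All $O$-estimates below are uniform in time and in $b\in(0,L\beta]$.

#### 5. 5. 1. Modal variables

Put $E=\langle e^{i\varphi}\rangle$. Direct substitution shows that the first equation of (1) is solved by

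$$z=-\frac{\varepsilon sn^2e^{int}}{n^2-ibn-1}-\varepsilon E-\frac{\varepsilon}{2\omega_d}\big(\omega_+^2y_+-\omega_-^2y_-\big),\qquad \dot y_\pm=i\omega_\pm y_\pm+iE. \tag{22}$$

For given $t,\varphi_j,\dot\varphi_j$, the map $(y_+,y_-)\mapsto(z,\dot z)$ is an affine bijection. So (22) is an exact change of variables. Set

$$y_+=-\frac2b\rho e^{i\vartheta},\qquad \psi_j=\varphi_j-\vartheta,\qquad p_j=\frac{\dot\varphi_j-\omega_d}{\sqrt{\Gamma\beta}},\qquad B=\varepsilon\Big(y_--\Big\langle\frac{e^{i\varphi}}{\dot\varphi-\omega_-}\Big\rangle\Big).$$

Introduce also

$$\rho_0=\sqrt{\frac{n-1}\Gamma}\in(0,1),\quad \psi_0=\arcsin\rho_0,\quad \delta=\sqrt{\frac\beta\Gamma},\quad \lambda=\frac b{2\sqrt{\Gamma\beta}}=O(\sqrt\beta),\quad I=\rho^2+2\lambda\langle p\rangle .$$

In the space of all $(p_j,\psi_j)$, fix a closed ball $\mathcal D$ centered at $p_j=0$, $\psi_j=\psi_0$. Take it so small that $0<\psi_j<\pi/2$ on it. Consider the region

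$$(p,\psi)\in\mathcal D,\qquad |I-\rho_0^2|\le\beta^{1/4},\qquad |B|\le\beta^{7/4}. \tag{23}$$

In this region $\rho=\rho_0+O(\beta^{1/4})$. Since $\varepsilon=O(\beta^2)$, formula (22) gives

$$z=\Gamma\beta\rho e^{i\vartheta}+O(\beta^{7/4}),\qquad \dot z=O(\beta).$$

Equations (1) then give $\max|\ddot\varphi_j|\le O(\beta)+\varepsilon\max|\ddot\varphi_j|$. Hence $\ddot\varphi_j=O(\beta)$ and $\ddot z=-z+O(\beta^2)$.

Let a prime denote $(\Gamma\beta)^{-1/2}d/dt$. In region (23),

$$\begin{aligned}
p_j'&=\rho_0^2-\rho\sin\psi_j-\delta p_j+O(\beta^{3/4}),\\
\psi_j'&=p_j+\frac\lambda\rho\langle\cos\psi\rangle,\qquad
\rho'=\lambda\big(\langle\sin\psi\rangle-\rho\big).
\end{aligned} \tag{24}$$

The last two equations are exact.

#### 5. 5. 2. A trapping region

Differentiating the definition of $B$ gives

$$\dot B=i\omega_-B+\varepsilon\Big\langle\frac{e^{i\varphi}\ddot\varphi}{(\dot\varphi-\omega_-)^2}\Big\rangle .$$

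From this and (24),

$$\frac{d|B|}{dt}\le\frac b2\big(-|B|+O(\beta^2)\big)\quad(B\ne0),\qquad I'=2\lambda\big(\rho_0^2-I+O(\sqrt\beta)\big). \tag{25}$$

For small $\beta$, the flow therefore points strictly inward on the boundaries $|B|=\beta^{7/4}$ and $|I-\rho_0^2|=\beta^{1/4}$.

To control the loads, put

$$W_1=\Big\langle\frac{p^2}2+\rho_0\cos\psi_0-\rho\cos\psi-\rho_0^2(\psi-\psi_0)\Big\rangle,\qquad W=W_1+\frac\delta2\langle p(\psi-\psi_0)\rangle .$$

Equations (24) give

$$W_1'=-\delta\langle p^2\rangle+\lambda\langle\cos\psi\rangle\frac{\rho^2-\rho_0^2}\rho+O(\beta^{3/4})=-\delta\langle p^2\rangle+O(\beta^{3/4}),$$

and hence

$$W'=-\frac\delta2\Big[\big\langle p^2+\rho_0(\psi-\psi_0)(\sin\psi-\sin\psi_0)\big\rangle+O(\beta^{1/4})\Big]. \tag{26}$$

Let $W_0$ be $W_1$ with $\rho$ replaced by $\rho_0$. This function does not depend on $\beta$. It vanishes at the center of $\mathcal D$ and is positive elsewhere on $\mathcal D$. Let $3w_0>0$ be its minimum on $\partial\mathcal D$.

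For small $\beta$, we have $|W-W_0|<w_0$ in (23). Two facts follow:

– points of (23) with $W\le2w_0$ have $(p,\psi)$ in the interior of $\mathcal D$;

– on the level $W=2w_0$ we have $W_0>w_0$, so the mean in (26) exceeds a fixed positive number and $W'<0$.

Together with (25), this shows that the set given by

$$(p,\psi)\in\operatorname{int}\mathcal D,\qquad W<2w_0,\qquad |I-\rho_0^2|<\beta^{1/4},\qquad |B|<\beta^{7/4}$$

is forward invariant. It is open, and it contains the states with $p_j=0$, $\psi_j=\psi_0$, $\rho=\rho_0$, $B=0$. No motion in it tends to $\mathcal B$. Hence $\liminf n_g\ge n_2$, and the following is proved.

**Theorem 3.** *In model (1), fix $N\ge2$, $0<s\le1$ and $n_2>1$. In the limit (21),*

$$n_g\to n_2=1+\frac{\varepsilon}{b\beta}.$$

*More precisely, the following hold once $\beta$ is small enough, depending on the fixed quantities.*

1. *For a fixed $n_0>n_2$, almost every motion tends to $\mathcal B$ at every speed $n\ge n_0$.*
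2. *For a fixed $n\in(1,n_2)$, there is a nonempty open set of initial states whose motions satisfy, for all $t\ge0$,*

$$\dot\varphi_j=1+O(\sqrt\beta),\qquad |z|=\frac\varepsilon b\left(\sqrt{\frac{n-1}{n_2-1}}+O(\beta^{1/4})\right).$$

### 5. 6. Numerical values of the bound

Table 1 evaluates (20) at $s=0.5$ for four machines with $n_2=3$. In each case, Theorem 2 gives balancing from almost every initial state for all $n\ge n_0$, all $N\ge2$ and all $s\in[0.5,1]$.

**Table 1.** Speeds sufficient for balancing from almost every initial state

| $b$ | $\beta$ | $\varepsilon$ | $n_0$ | $\Phi(n_0)$ |
|---|---|---|---|---|
| 0.05 | 0.05 | 0.005 | 4.5 | 0.991 |
| 0.05 | 0.1 | 0.01 | 4.2 | 0.977 |
| 0.02 | 0.1 | 0.004 | 3.3 | 0.990 |
| 0.01 | 0.01 | 0.0002 | 3.25 | 0.980 |

## 6. Discussion of the results on global auto-balancing

Criterion (5) is tied directly to jamming. Put $T=\operatorname{Im}G$. In the flat model, the fifth-degree equation of [2] for the jam frequencies $\nu$ is

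$$T(\nu)=\beta(n-\nu).$$

The quantity $\operatorname{Im}H(\omega)$ is the slope of the chord of the graph of $T$ between $n$ and $\omega$. The leading condition $d<\beta$ thus ensures that the line of slope $-\beta$ through $(n,T(n))$ meets the graph nowhere else. In other words, this line passes above the resonance peak.

Theorem 1 shows that this condition, with the margin in (5), excludes much more than jam modes. It rules out every nonconstant periodic, quasiperiodic or chaotic regime in the rotating axes, including regimes in which only some loads lag.

Some restriction involving $s$ is unavoidable in the first statement of Theorem 1. If $s<|\sin\gamma|$, equation (15) has no solution with $\theta=\pm1$, so no equilibrium has all the loads combined. Loads that start with equal positions and velocities stay together, and such a motion never approaches an equilibrium.

The results have the following limitations:

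– at finite damping, (5) and (20) are sufficient conditions only, and sharpness is proved only in the limit (21);

– the criterion does not cover $s=0$ or imbalances that are very small compared with the support damping;

– anisotropic supports, collisions of loads, dry friction and a limited drive are outside the model.

## 7. Conclusions

1. For an unbalanced rotor on stable isotropic linear supports, criterion (5) makes every motion asymptotically synchronous. It applies to the full nonlinear equations with any number $N\ge2$ of identical loads.

2. Under this criterion, at above-resonance speeds and for $0<s\le1$, the balanced set is stable and attracts almost every motion. For the flat model with $b<2$ and $n>1$, it suffices to check $\Phi(n)<1$.

3. For the flat model with fixed $N$ and $s\in(0,1]$, the guaranteed balancing speed tends to $1+\varepsilon/(b\beta)$ in the small-damping limit (21). At each fixed speed between resonance and this value, an open set of motions remains jammed once the damping is small enough.
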